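# EFFICIENT INFERENCE WITHOUT POSITIVITY FOR DISTRIBUTION-VALUED POTENTIAL OUTCOMES WITH A SMOOTH SHARED REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal models for distribution-valued outcomes can let both treatment arms depend on the covariates through one unknown $r$-dimensional representation $Z$. We determine how much information this restriction carries about average effects. Treatment is unconfounded, each unit supplies a fixed number $M$ of measurements, and the restriction is placed on the $M$ expected order statistics. We derive the semiparametric efficiency bound, assuming a completeness condition on unit-level heterogeneity. Suppose that $M\ge r+2$, that the model is sufficiently smooth, and that the true encoder is a submersion with connected fibers. For almost every pair of outcome heads, regular root-$n$ estimation is then possible if and only if $1/\mathbb E[\pi(1-\pi)\mid Z]$ is integrable, where $\pi$ is the propensity score. Treatment can therefore be deterministic for most of the population. In that case we construct an efficient estimator that learns the representation and its dimension and does not estimate the propensity. For $r\ge2$, the count $r+2$ is the smallest for which this criterion holds. When $2M\le r$, sharing generically gives no efficiency gain.

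## 1 INTRODUCTION

Inference on average treatment effects rests on positivity. Write $\pi_a(x)$ for the probability of treatment $a$ at covariate value $x$. The nonparametric efficiency bound is of order $\mathbb E[1/(\pi_0\pi_1)]$, and regular root-$n$ estimation fails when this quantity is infinite (Hahn, 1998; Khan & Tamer, 2010). Any subpopulation that never receives one of the treatments causes this failure.

Representation learning is often proposed as a response to poor overlap (Shalit et al., 2017; Johansson et al., 2022). Anonymous (2027) apply it to outcomes that are probability distributions observed through repeated measurements. They fit both conditional Wasserstein barycenters through a common encoder and report smaller errors than with separate fits. Their theory does not quantify this gain, and their consistency result needs strict overlap and growing measurement counts.

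Two questions follow. How much information does a shared representation provide when it must itself be learned nonparametrically? Can it replace positivity?

We show that the answers depend on the number of measurements. With enough of them, the outcome regression of either arm locates a unit in the representation space, at least locally. Units that could receive either treatment are still needed to align the two arms. However, it is enough to have some such units at each value of the representation $Z$. The governing quantity changes accordingly:

$$
\mathbb E\left[\frac1{\pi_0\pi_1}\right]\qquad\text{becomes}\qquad \mathbb E\left[\frac1{\mathbb E(\pi_0\pi_1\mid Z)}\right].
$$

Our **contributions** are the following. The lower bounds use a completeness condition on unit-level heterogeneity.

1. We compute the efficiency bound of the model in which the expected order statistics of both arms share a representation (Theorem 4.1).
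2. We find its thresholds in the measurement count. For generic heads, sharing gives no gain when $2M\le r$ and cannot replace positivity when $M<r$. When $M\ge r+2$, the bound is finite exactly when the second expectation above is finite. This count is sharp for $r\ge2$ (Theorem 4.2).
3. Under smoothness, geometric and integrability conditions, we attain the bound with an unknown nonlinear encoder of unknown dimension and a merely measurable propensity (Theorem 5.2). The key step is a linearization that holds over the whole candidate class, including non-invertible encoders and heads (Theorem 5.1).

## 2 RELATED WORK

**Distribution-valued outcomes and repeated measurements.** Lin et al. (2023) give doubly robust inference for average barycenter contrasts under positivity. Bounded measurement counts do not identify the entire barycenter (Peng et al., 2026; Anonymous, 2027). They do identify its first L-moments (Hosking, 1990), a fact used to obtain minimax rates in arXiv:2612.35086. These identified coordinates are our targets.

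**Overlap in a score.** Overlap in a prognostic score can be weaker than overlap in the covariates (Hansen, 2008; D'Amour et al., 2021). Luo et al. (2017) estimate average effects through linear scores, and Clivio et al. (2026) study deconfounding scores under weak overlap. Swaroop et al. (2026) use multiple outcomes to learn representations that reduce variance.

Two identification results are closest to our setting. Wu & Fukumizu (2022) use a nonlinear shared score, assuming injective heads and a learned encoder that preserves the true level sets. Deaner & Kwon (2025) extrapolate from a discontinuity frontier by matching level sets of comonotone scalar regressions. The idea of learning the relation between the arms where both are observed comes from these works. We add the efficiency bound for an unknown nonlinear score, a criterion for its finiteness, and an estimator that attains it.

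**Semiparametric efficiency.** Our projection calculation follows the theory of conditional moment restrictions (Chamberlain, 1992; Ai & Chen, 2003). Chen & Santos (2018) relate efficiency gains to overidentification. The weight $\pi_0\pi_1$ is familiar from the partially linear model (Robinson, 1988). Our weights, and the convexity argument for their convergence, adapt augmented minimax linear estimation (Hirshberg & Wager, 2021). Here inverse-propensity weights may not exist, and they are replaced by a representer on the tangent space of a curved model.

## 3 SETUP AND IDENTIFICATION

**Units and measurements.** Units are independent copies of $(X,A,Y(0),Y(1))$, where $X\in\mathcal X=[0,1]^d$, $A\in\{0,1\}$, and each $Y(a)$ is a random probability measure on $[0,1]$. We assume $(Y(0),Y(1))\perp A\mid X$. The propensities $\pi_a$ may vanish.

Let $W(a)\in\mathbb R^M$ be the sorted vector of $M$ conditionally independent draws from $Y(a)$. Put $Y=Y(A)$ and $W=W(A)$. We observe $O=(X,A,W)$ for $n$ units. Write

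$$
m_a(x)=\mathbb E[W(a)\mid X=x],\qquad \Sigma_a(x)=\operatorname{Cov}(W(a)\mid X=x).
$$

Pairs are stacked, so that $m=(m_0;m_1)$ takes values in $\mathbb R^{2M}$.

**Causal target.** The conditional barycenter has quantile function $q_a^\star(x,\cdot)=\mathbb E[Q_{Y(a)}\mid X=x]$, where $Q_\nu$ is the quantile function of $\nu$. The $j$th coordinate of $m_a(x)$ is the integral of $q_a^\star(x,\cdot)$ against the $\mathrm{Beta}(j,M+1-j)$ density. These densities span the polynomials of degree below $M$. Define

$$
\tau=\mathbb E[m_1(X)-m_0(X)].
$$

The targets $w^\top\tau$, $w\in\mathbb R^M$, are thus exactly the integrals of the latent average barycenter contrast against such polynomials. They include the effects on the mean and, for $M\ge2$, on the Gini mean difference. We fix $w\ne0$ and put $\bar w=(-w;w)$.

**The shared model.** Fix an integer $s\ge2$ and a constant $L$. Let $\mathcal F_k$ consist of the maps $g\circ\Phi$, where $\Phi:\mathcal X\to\mathbb R^k$ and $g=(g_0;g_1):\mathbb R^k\to\mathbb R^{2M}$ have $C^s$ norms at most $L$. For $r\le d$, the model $\mathcal P_r$ consists of the laws above with $m\in\mathcal F_r$. A smooth shared representation of the barycenters implies this restriction.

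**Assumption 3.1 (Regularity).** We have $m=h\circ\Phi^\star$, with representation dimension $r$ and $C^s$ norms strictly below $L$. The density of $X$ and the eigenvalues of each $\Sigma_a(x)$ lie in $[1/L,L]$.

Put $Z=\Phi^\star(X)$, $\mathcal Z=\Phi^\star(\mathcal X)$, $J_a=Dh_a$ and $J=(J_0;J_1)$. Define

$$
\omega(z)=\mathbb E[\pi_0\pi_1\mid Z=z],\qquad
\sigma(z)=\min_a\min_{|\xi|=1}|J_a(z)\xi|,\qquad
\mathcal I=\mathbb E\left[\frac1{\omega(Z)\sigma(Z)^2}\right].
$$

The function $\omega$ measures overlap along a fiber $\{\Phi^\star=z\}$. The function $\sigma$ measures how well a single arm resolves the representation.

**Assumption 3.2 (Geometry).** The derivative $D\Phi^\star$ has rank $r$ on $\mathcal X$, the fibers of $\Phi^\star$ are connected, and $J$ has rank $r$ on $\mathcal Z$.

Every full-rank linear encoder satisfies the first two conditions. None of the three conditions is imposed on fitted models.

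**Assumption 3.3 (Rich heterogeneity).** Let $\mu(Y)=\mathbb E[W\mid Y]$. The matrices $\Lambda_a(x)=\operatorname{Cov}(\mu(Y(a))\mid X=x)$ are uniformly positive definite. If $\varphi(O)\in L^2$ and $\mathbb E[\varphi(O)\mid X,A,Y]=0$, then $\varphi(O)=0$.

Only the lower bounds use Assumption 3.3. Appendix A.2 shows that it is compatible with any heads, after scaling and translation.

For $v=(v_0;v_1)$, let $\|v\|_p$ be its $L^p(P_X)$ norm. Its factual norm is $\|v\|_{\rm obs}=(\mathbb E|v_A(X)|^2)^{1/2}$.

**Proposition 3.4 (Identification).** *Suppose Assumptions 3.1 and 3.2 hold and $\omega(Z)\sigma(Z)>0$ almost surely. Let $f=g\circ\Phi$, where $g$ and $\Phi$ are $C^1$ and the representation dimension is $k\le r$. If $\|f-m\|_{\rm obs}=0$, then $k=r$, $f=m$ on $\mathcal X$, and $\Phi=\psi\circ\Phi^\star$ for a continuous $\psi$.*

Appendix A gives the proof.

## 4 THE EFFICIENCY BOUND

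### 4.1 Overlap along fibers

Perturbing the heads and the encoder gives the tangent directions

$$
\mathcal T=\{\eta(Z)+J(Z)\xi(X):\ \eta,\xi\text{ bounded and measurable}\}.
$$

With $\Omega=\operatorname{diag}(\pi_0\Sigma_0^{-1},\pi_1\Sigma_1^{-1})$ and $\chi(X)=\bar w^\top m(X)-w^\top\tau$, define

$$
V(w)=\mathbb E\chi^2+\sup_{v\in\mathcal T}\mathbb E[2\bar w^\top v-v^\top\Omega v]. \tag{1}
$$

Taking the supremum over all of $L^2(P_X)$ instead gives Hahn's bound,

$$
V_{\rm H}(w)=\mathbb E\chi^2+\sum_a\mathbb E[w^\top\Sigma_aw/\pi_a].
$$

Let $V_{\rm tot}$ be the sum of $V(w)$ over the standard basis of $\mathbb R^M$. Where $\sigma>0$, set

$$
K=J(J^\top\Omega J)^{-1}J^\top,\qquad
b=\mathbb E[(I-\Omega K)\bar w\mid Z],\qquad
N=\mathbb E[\Omega-\Omega K\Omega\mid Z].
$$

A *smooth submodel* is a path in $\mathcal P_r$ through the true law whose observed laws are differentiable in quadratic mean and whose encoder and heads are differentiable in the $C^1$ norm. An estimator is *regular* if its $\sqrt n$-scaled error has the same limit law under all $n^{-1/2}$-local alternatives along these paths.

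**Theorem 4.1 (Efficiency bound).** *Suppose Assumption 3.1 holds.*

*(a) Under Assumption 3.3, every regular estimator of $w^\top\tau$ has asymptotic variance at least $V(w)$. None exists if $V(w)=\infty$.*

*(b) If $\mathcal I<\infty$, then*

$$
V(w)=\mathbb E\chi^2+\mathbb E[\bar w^\top K\bar w]+\mathbb E[b^\top N^+b]\le C|w|^2\mathcal I, \tag{2}
$$

*where $N^+$ is the pseudoinverse.*

*(c) Suppose $\lambda J_1(z)+(1-\lambda)J_0(z)$ is a nonzero matrix for all $z\in\mathcal Z$ and $\lambda\in[0,1]$. Then $V_{\rm tot}\ge c\,\mathbb E[1/\omega(Z)]$.*

*The constants $c,C>0$ do not depend on the propensity.*

Appendix B gives the proof. The three terms in (2) account for covariate sampling, the unknown encoder, and the unknown heads. The corresponding influence function is

$$
\varphi(O)=\chi(X)+\alpha_A(X)^\top\{W-m_A(X)\},\qquad
\alpha_a=\Sigma_a^{-1}v_a^\star,\qquad
v^\star=K\bar w+(I-K\Omega)N^+b. \tag{3}
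$$

**Example (a tie-breaker design).** Let $X$ be uniform, $d>r$, and $Z=(X_1,\dots,X_r)$. Randomize treatment evenly when $|X_d-1/2|\le t$, where $0<t<1/2$. Treat everyone above this band and nobody below it. Then $V_{\rm H}=\infty$, whereas $\omega=t/2$. If $\sigma$ is bounded below and the condition in (c) holds, $V_{\rm tot}$ is of order $1/t$.

### 4.2 The number of measurements

Fix the law of $(X,A)$, the encoder, and any $C^s$ map $h^\circ$. Consider laws satisfying Assumption 3.1 with $h(z)=h^\circ(z)+Gz$ near $\mathcal Z$. A statement holds *for almost every head* if it holds for these laws for Lebesgue-almost every $G\in\mathbb R^{2M\times r}$. This is genericity in the sense of Hunt et al. (1992).

**Theorem 4.2 (Measurement thresholds).** *Suppose Assumption 3.1 holds.*

*(a) If $2M\le r$, then $V=V_{\rm H}$ for almost every head.*

*(b) Let $2M>r$. Suppose $\pi_0\pi_1$ is bounded away from zero, the $\Sigma_a$ are functions of $Z$, and $\pi_1(X)$ has an atomless law given $Z$. Then $V(w)<V_{\rm H}(w)$ for some $w$.*

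*(c) If $M<r$ and $\mathbb P(\pi_0\pi_1=0)>0$, then $V_{\rm tot}=\infty$ for almost every head.*

*(d) Let $r\ge2$ and $M\in\{r,r+1\}$. In the tie-breaker design, there is a nonempty $C^2$-open set of heads for which Assumption 3.2 holds and $V_{\rm tot}=\infty$.*

*(e) If $M\ge r+2$, then for almost every head, $J$ has rank $r$ on $\mathcal Z$ and*

$$
V_{\rm tot}<\infty\iff\mathcal I<\infty\iff\mathbb E[1/\omega(Z)]<\infty.
$$

Appendix C gives the proof. By (a), sharing two or more coordinates generically gives no gain for a scalar outcome. Parts (d) and (e) reflect the integrability of $\sigma^{-2}$ near the points where one head loses rank. Particular heads with $\sigma$ bounded below exist as soon as $M\ge r$.

## 5 ESTIMATOR AND ASYMPTOTIC ANALYSIS

### 5.1 Linearization over the candidate class

A finite bound need not be attainable. Factual data leave one arm unobserved on whole regions, and a fitted encoder may use very different coordinates from $\Phi^\star$. The next result controls both difficulties using factual error alone.

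**Theorem 5.1 (Transfer and curvature).** *Suppose Assumptions 3.1 and 3.2 hold, $\mathcal I<\infty$, and $s>d/2+1$. Let $p=(4s+d-2)/(2s+2d)>1$. There is a constant $C$, depending on the true law, $w$, $s$ and $L$, such that every $f\in\mathcal F_r$ satisfies*

$$
\|f-m\|_1\le C\|f-m\|_{\rm obs}, \tag{4}
$$

$$
\left|\mathbb E[\alpha_A^\top(f-m)_A-\bar w^\top(f-m)]\right|\le C\|f-m\|_{\rm obs}^{\,p}. \tag{5}
$$

*If $\omega\sigma^2$ is bounded away from zero, then (4) also holds with $\|f-m\|_2$ on the left, and (5) holds with $p=2-1/s$.*

Appendix D gives the proof.

### 5.2 An efficient estimator

Put $\delta_n=n^{-s/(2s+d)}$. Split the units equally into a pilot fold and an evaluation fold. Write $\mathbb P_n$ for the average over the evaluation fold.

**Step 1: shared fit.** Take a minimal $\delta_n$-net of each of $\mathcal F_1,\dots,\mathcal F_d$ in the supremum norm. On the pilot fold, minimize the mean of $|W-f_A(X)|^2$ plus $k/\log n$, over $k$ and over $f$ in the $k$th net. Call the minimizer $(\hat k,\hat f)$.

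**Step 2: covariances.** On the pilot fold, estimate the first two conditional moments of $W$ in each arm by a universally consistent regression method (Stone, 1977). Form $\hat\Sigma_a$ and clip its eigenvalues to $[1/L,L]$.

**Step 3: weights.** Collect the candidates whose factual predictions are close to the pilot fit:

$$
\mathcal U=\{f\in\mathcal F_{\hat k}:\ \mathbb P_n|f_A-\hat f_A|^2\le\delta_n^2\log^2n\}.
$$

For weights $\gamma_i\in\mathbb R^M$, define the imbalance

$$
\operatorname{Imb}(\gamma,v)=\mathbb P_n[\gamma_i^\top v_{A_i}(X_i)-\bar w^\top v(X_i)].
$$

Let $\hat\gamma$ minimize the strictly convex function

$$
\mathbb P_n[\gamma_i^\top\hat\Sigma_{A_i}(X_i)\gamma_i]+n\log n\,\sup_{f\in\mathcal U}\operatorname{Imb}(\gamma,f-\hat f)^2. \tag{6}
$$

**Step 4: correction.** For each evaluation unit, compute

$$
T_i=\bar w^\top\hat f(X_i)+\hat\gamma_i^\top\{W_i-\hat f_{A_i}(X_i)\}.
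$$

Exchange the folds and repeat, as in Chernozhukov et al. (2018). Let $\hat T$ and $\hat V$ be the sample mean and variance of all $n$ values $T_i$.

**Theorem 5.2 (Attainment of the bound).** *Suppose Assumptions 3.1 and 3.2 hold, together with one of the following:*

*(i) $\mathcal I<\infty$ and $s\ge3d/2+1$;*

*(ii) $\omega\sigma^2$ is bounded away from zero and $s>d/2+1$.*

*Then $\hat T$ is regular, $\hat V\to V(w)$ in probability, and*

$$
\sqrt n(\hat T-w^\top\tau)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_P(1)\ \rightsquigarrow\ \mathcal N(0,V(w)).
$$

Appendix E gives the proof. In particular, Wald intervals based on $\hat T$ and $\hat V$ have asymptotically correct coverage.

### 5.3 A necessary and sufficient condition

Combining Theorems 4.1(a), 4.2(e) and 5.2(i) gives the criterion stated in the abstract.

**Corollary 5.3.** *Let $M\ge r+2$ and $s\ge3d/2+1$. Suppose Assumptions 3.1 and 3.3 hold and $\Phi^\star$ is a submersion with connected fibers. For almost every head, all coordinates of $\tau$ admit regular root-$n$ estimators if and only if*

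$$
\mathbb E\left[\frac1{\mathbb E(\pi_0\pi_1\mid Z)}\right]<\infty.
$$

*In that case $\hat T$ is efficient for every $w$.*

## 6 CONCLUSION

In the smooth shared model, repeated measurements determine how much the two arms can learn from each other. Under the conditions of Corollary 5.3, $r+2$ measurements reduce positivity to an integrability condition on overlap along fibers, and efficient inference remains possible.

**Limitations and future work.** Efficiency is relative to $\mathcal P_r$, which restricts only the $M$ expected order statistics. Stronger models for the latent measures may have smaller bounds. The sharing assumption cannot be fully checked where one treatment is never observed. Our guarantees are asymptotic and local to the true law, and we do not claim that the smoothness thresholds are optimal. The estimator uses $s$ and $L$ and searches over nonconvex smooth classes, so efficient computation and an extension to ReLU networks remain open.

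## REFERENCES

C. Ai and X. Chen. Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica*, 71, 2003.

Anonymous. Generalization bounds and representation learning for distribution-valued potential outcomes. Under review, ICLR 2027.

G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica*, 60, 1992.

X. Chen and A. Santos. Overidentification in regular models. *Econometrica*, 86, 2018.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

O. Clivio, A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes, and A. Feller. Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811, 2026.

A. D'Amour, P. Ding, A. Feller, L. Lei, and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 221, 2021.

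B. Deaner and S. Kwon. Extrapolation in regression discontinuity design using comonotonicity. arXiv:2507.00289, 2025.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 1998.

B. B. Hansen. The prognostic analogue of the propensity score. *Biometrika*, 95, 2008.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

J. R. M. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. *JRSS B*, 52, 1990.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27, 1992.

F. D. Johansson, U. Shalit, N. Kallus, and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *JMLR*, 23, 2022.

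S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2010.

Z. Lin, D. Kong, and L. Wang. Causal inference on distribution functions. *JRSS B*, 85, 2023.

W. Luo, Y. Zhu, and D. Ghosh. On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika*, 104, 2017.

*Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes.* arXiv:2612.35086, 2026.

L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 1959.

J. Peng, F. Stijven, L. Wang, and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56, 1988.

U. Shalit, F. D. Johansson, and D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. *ICML*, 2017.

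C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

M. Swaroop, S. Bhat, S. Rodriguez, T. Krishnamurti, and B. Wilder. Representation learning for sample-efficient CATE estimation by leveraging multiple outcomes. arXiv:2609.06294, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Whitney. The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Annals of Mathematics*, 45, 1944.

P. Wu and K. Fukumizu. β-Intact-VAE: identifying and estimating causal effects under limited overlap. *ICLR*, 2022.

## A IDENTIFICATION AND EXISTENCE OF MODELS

### A.1 Proof of Proposition 3.4

The closed sets $\{f_a=m_a\}$, $a=0,1$, have a union of full measure, so they cover $\mathcal X$. Let $C_a$ be the closure of the interior of $\{f_a=m_a\}$. Then $C_0\cup C_1=\mathcal X$, because near any point outside $C_0$ the open set $\{f_0\ne m_0\}\subset\{f_1=m_1\}$ is dense. By continuity,

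$$
g_a\circ\Phi=h_a\circ\Phi^\star,\qquad Dg_a(\Phi)D\Phi=J_aD\Phi^\star\qquad\text{on }C_a.
$$

Fix $z\in\mathcal Z$ with $\sigma(z)>0$, and let $F_z$ be its fiber. For $x\in F_z\cap C_a$, the matrix $J_aD\Phi^\star$ has rank $r$. Hence $k=r$ and $Dg_a(\Phi(x))$ is injective. It follows that $\Phi(x)$ is an isolated solution of $g_a(y)=h_a(z)$.

The compact set $\Phi(F_z\cap C_a)$ is therefore finite. Thus $\Phi(F_z)$ is finite and connected, so it is a single point.

Consequently $f-m$ is almost surely a function of $Z$. Since $\pi_a\ge\pi_0\pi_1$,

$$
0=\|f-m\|_{\rm obs}^2\ge\mathbb E[\omega(Z)|f-m|^2].
$$

By continuity, $f=m$ everywhere. Now $Dg(\Phi)D\Phi=JD\Phi^\star$ has rank $r$ at every point. The same isolation argument, applied to $g$, shows that $\Phi$ is constant on every fiber. The induced map $\psi$ is continuous because $\Phi^\star:\mathcal X\to\mathcal Z$ is a quotient map. ∎

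### A.2 Laws with prescribed heads

Let $Y(a)$ be Bernoulli with a random success probability $\vartheta$. Then $\mu_j(\vartheta)=\mathbb P\{\mathrm{Bin}(M,\vartheta)>M-j\}$, and $1,\mu_1,\dots,\mu_M$ form a basis of the polynomials of degree at most $M$. Let $\mu^\circ$ and $\Lambda^\circ\succ0$ be the mean and covariance of $\mu$ when $\vartheta$ is uniform. Given $X$, draw $\vartheta$ from the density

$$
1+(\mu(\vartheta)-\mu^\circ)^\top(\Lambda^\circ)^{-1}(h_a(Z)-\mu^\circ).
$$

If $h_a$ is uniformly close to $\mu^\circ$, this density is at least $1/2$. It gives $m_a=h_a\circ\Phi^\star$ and $\Sigma_a\succeq\Lambda_a\succeq\Lambda^\circ/2$. Completeness of the binomial family gives the rest of Assumption 3.3. Hence every pair of heads occurs in the model, after scaling and translation, when $L$ is large enough.

## B PROOF OF THE EFFICIENCY BOUND

Write $\|v\|_\Omega^2=\mathbb E[v^\top\Omega v]$ and $\varepsilon=W-m_A(X)$. The objective in (1) is continuous on $L^2(P_X)$. Its supremum is therefore unchanged if we restrict to *smooth directions*, those with $\eta$ and $\xi$ smooth and compactly supported. For such a direction $v$ and small $t$,

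$$
m^t=(h+t\eta)\circ(\Phi^\star+t\xi)\in\mathcal F_r,\qquad m^t=m+tv+O(t^2)\ \text{uniformly}. \tag{7}
$$

### B.1 Proof of Theorem 4.1(a)

Let $\mathcal S$ be the space of bounded functions $\zeta(x,a,Y)$ that are orthogonal to $1$ and $\mu$ under the law of $Y(a)$ given $X=x$. Fix a smooth direction $v$ and $\zeta\in\mathcal S$. Keep the propensity fixed, multiply the law of $X$ by $1+t\chi$, and multiply the conditional law of $Y(a)$ by

$$
1+t\zeta+(\mu-m_a)^\top\Lambda_a^{-1}(m_a^t-m_a).
$$

For small $t$ this defines a smooth submodel whose regression is exactly $m^t$. The derivative of $w^\top\tau$ is $\dot\tau=\mathbb E\chi^2+\mathbb E\bar w^\top v$. The observed score is

$$
S=\chi+S_v+\mathbb E[\zeta\mid O],\qquad S_v=\mathbb E[(\mu-m_A)^\top\Lambda_A^{-1}v_A\mid O].
$$

We minimize its norm over $\zeta$. Suppose $\phi(O)\in L^2$ is centered given $(X,A)$ and orthogonal to every $\mathbb E[\zeta\mid O]$. The residual of a bounded function after conditional projection on $1$ and $\mu$ lies in $\mathcal S$, because $\Lambda_a^{-1}$ is bounded. It follows that

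$$
\mathbb E[\phi\mid X,A,Y]=c(X,A)^\top(\mu-m_A)
$$

for some $c\in L^2$. Assumption 3.3 then gives $\phi=c^\top\varepsilon$. Conversely, every such function is orthogonal to all $\mathbb E[\zeta\mid O]$.

Since $\mathbb E[\varepsilon S_v\mid X,A]=v_A$, the projection of $S_v$ on these functions is $v_A^\top\Sigma_A^{-1}\varepsilon$. Therefore

$$
\inf_\zeta\mathbb ES^2=\mathbb E\chi^2+\|v\|_\Omega^2,
\qquad
\sup_{v,\zeta}(2\dot\tau-\mathbb ES^2)=V(w).
$$

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator has a normal factor of variance $\dot\tau^2/\mathbb ES^2\ge2\dot\tau-\mathbb ES^2$. If $S=0$, regularity forces $\dot\tau=0$. The characteristic function of the limit is thus bounded in modulus by $u\mapsto\exp\{-u^2V(w)/2\}$ for $u\neq 0$. This gives the variance bound. If $V(w)=\infty$, it contradicts continuity at $u=0$. ∎

### B.2 Proof of Theorem 4.1(b)

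Take $|w|=1$. Because $\pi_0+\pi_1=1$, we have $J^\top\Omega J\succeq\sigma^2I/L$. Also $K\Omega K=K$. Hence

$$
\|K\|\le C\sigma^{-2},\qquad \|\Omega^{1/2}K\|\le C\sigma^{-1},\qquad |b|\le C\sigma^{-1}.
$$

The identity $J^\top\Omega K=J^\top$ gives $J^\top b=0$ and $NJ=0$. For $y\perp\operatorname{range}(J)$,

$$
y^\top(\Omega-\Omega K\Omega)y=\min_\xi\,(y+J\xi)^\top\Omega(y+J\xi)\ge\pi_0\pi_1|y|^2/L.
$$

Thus $NN^+b=b$ and $\|N^+\|\le L/\omega$.

The two terms of $v^\star$ in (3) are pointwise $\Omega$-orthogonal, so

$$
\|v^\star\|_\Omega^2=\mathbb E[\bar w^\top K\bar w]+\mathbb E[b^\top N^+b]\le C\mathcal I.
$$

In particular $\alpha_A\in L^2$. The truncations $v^\star\mathbf 1\{\omega\sigma^2>1/j\}$ lie in $\mathcal T$ and converge to $v^\star$ in $\|\cdot\|_\Omega$.

Put $\beta=\Omega v^\star-\bar w\in L^2$. Substitution gives $J^\top\beta=0$ and $\mathbb E[\beta\mid Z]=NN^+b-b=0$. Hence

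$$
\mathbb E[\alpha_A^\top v_A-\bar w^\top v]=\mathbb E[\beta^\top v]=0\qquad(v\in\mathcal T). \tag{8}
$$

The objective in (1) therefore equals $\|v^\star\|_\Omega^2-\|v-v^\star\|_\Omega^2$. This proves (2) and shows that $\mathbb E\varphi^2=V(w)$. The same estimates show that $\beta$ is bounded when $\omega\sigma^2$ is bounded below. ∎

### B.3 Proof of Theorem 4.1(c)

Let $E=\{\pi_1\le1/2\}$ and $\lambda=\mathbb P(E\mid Z)$, and put $\bar J=\lambda J_1+(1-\lambda)J_0$. For bounded $e(Z)\in\mathbb R^r$, choose $\eta=(0;J_1e)$ and $\xi=-e\mathbf 1_{E^c}$. Then

$$
v=(-J_0e\mathbf 1_{E^c};\,J_1e\mathbf 1_E).
$$

Since $\min(\pi_0,\pi_1)\le2\pi_0\pi_1$,

$$
\mathbb E\bar w^\top v=\mathbb E[w^\top\bar Je],\qquad \|v\|_\Omega^2\le C\,\mathbb E[\omega|e|^2].
$$

Taking $e=\bar J^\top w/\{C(\omega+\epsilon)\}$ gives

$$
V(w)\ge C^{-1}\mathbb E\big[|\bar J^\top w|^2/(\omega+\epsilon)\big].
$$

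The Frobenius norm of $\bar J$ is bounded below by compactness. Sum over the basis vectors $w$ and let $\epsilon\downarrow0$. ∎

## C PROOF OF THE MEASUREMENT THRESHOLDS

By Fubini's theorem, for almost every head the matrices $J_0(Z)$, $J_1(Z)$ and $J(Z)$ have maximal rank almost surely.

**Part (a).** The matrix $J(Z)$ is almost surely surjective. For bounded $v$, the choice $\xi=J^+v\,\mathbf 1\{\|J^+\|\le j\}$ gives $J\xi\to v$ in $L^2$. Thus $\mathcal T$ is dense in $L^2(P_X)$, and $V=V_{\rm H}$.

**Part (b).** Under strict overlap, $V(w)=V_{\rm H}(w)$ forces $\Omega^{-1}\bar w$ to lie in the $L^2$ closure of $\mathcal T$. Since $2M>r$, there is a measurable unit vector $\nu(z)=(\nu_0;\nu_1)\in\ker J(z)^\top$. For every $v$ in that closure, $\nu^\top v$ is a function of $Z$.

Equality for all $w$ would therefore make $\Sigma_1\nu_1/\pi_1-\Sigma_0\nu_0/(1-\pi_1)$ a function of $Z$. Given $Z$, this restricts $\pi_1$ to the roots of a nonzero polynomial of degree at most two. That contradicts atomlessness.

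**Part (c).** By symmetry, suppose $\mathbb P(\pi_1=0)>0$. Almost surely $\operatorname{rank}J>M=\operatorname{rank}J_0$. Hence $J_1\Pi\ne0$, where $\Pi$ is the orthogonal projection on $\ker J_0$. Take $\eta=0$ and $\xi=\mathbf 1\{\pi_1=0\}\Pi J_1^\top w$. Then $\|v\|_\Omega=0$, while $\mathbb E\bar w^\top v>0$ for some basis vector $w$. Scaling $v$ gives $V(w)=\infty$.

**Part (d).** Center $\mathcal Z$ at the origin. Let $h_1$ be linear and injective. Let $h_0$ be a fold if $M=r$, or a Whitney umbrella (Whitney, 1944) if $M=r+1$:

$$
(z_1,\dots,z_{r-1},z_r^2)\qquad\text{or}\qquad(z_1,\dots,z_{r-1},z_r^2,z_1z_r).
$$

Scale and translate the heads as in Appendix A.2.

The matrix $J_0$ loses rank exactly where the Schur complement of its leading $(r-1)\times(r-1)$ block vanishes. This complement is proportional to $2z_r$ or to $(2z_r,z_1)$, and so is a submersion. After any sufficiently small $C^2$ perturbation of the heads, its zero set still contains a manifold $\mathcal C$ of codimension one or two near the origin. Also, $J_1$ remains injective, so Assumption 3.2 holds.

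Let $\sigma_0$ be the least singular value of $J_0$, with right singular vector $\nu$. Near $\mathcal C$, we have $\sigma_0\le C\operatorname{dist}(z,\mathcal C)$ and $|(J_1-J_0)\nu|\ge c$. In (1), take $\eta=0$ and

$$
\xi=L^{-1}\mathbf 1\{\pi_1=0\}(J_0^\top J_0+\epsilon I)^{-1}(J_1-J_0)^\top w.
$$

Summing over the basis vectors gives

$$
V_{\rm tot}\ge L^{-1}\mathbb E\left[\mathbf 1\{\pi_1=0\}\frac{|(J_1-J_0)\nu|^2}{\sigma_0^2+\epsilon}\right].
$$

The event $\{\pi_1=0\}$ has positive probability and is independent of the uniform variable $Z$. The function $\operatorname{dist}(z,\mathcal C)^{-2}$ is not locally integrable in codimension one or two. Letting $\epsilon\downarrow0$ proves the claim.

**Part (e).** Write $J^\circ=Dh^\circ$. We verify three facts for almost every $G=(G_0;G_1)$.

First, $J$ has rank $r$ everywhere. The rank-deficient $2M\times r$ matrices form a finite union of manifolds of codimension at least $2M-r+1>r$. The exceptional $G$ have the form $H-J^\circ(z)$ with $H$ rank deficient. They therefore lie in $C^1$ images of manifolds of dimension below $2Mr$, which are null sets.

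Second, the condition of Theorem 4.1(c) holds. For fixed $G_0$, a failure with $\lambda\ge1/2$ expresses $G_1$ as a $C^1$ function of $(z,\lambda)$. Its image is null because $r+1<Mr$. The case $\lambda\le1/2$ is symmetric.

Third, $\mathbb E[1/\omega]<\infty$ implies $\mathcal I<\infty$. For a standard Gaussian $M\times r$ matrix $H$, the inverse-Wishart mean gives

$$
\mathbb E\operatorname{tr}(H^\top H)^{-1}=r/(M-r-1)<\infty.
$$

The Gaussian density is bounded below on bounded sets. Hence the integral of $\sigma(z)^{-2}$ over any bounded set of matrices $G$ is bounded uniformly in $z$. Tonelli's theorem gives $\mathcal I<\infty$ for almost every $G$.

The remaining implications in the equivalence are parts (b) and (c) of Theorem 4.1. ∎

## D PROOF OF THE TRANSFER AND CURVATURE BOUNDS

We use the Gagliardo–Nirenberg inequalities (Nirenberg, 1959). For functions $v$ on $\mathcal X$ in a bounded subset of $C^s$, they give

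$$
\|v\|_\infty\lesssim\|v\|_1^{s/(s+d)},\qquad
\|Dv\|_\infty\lesssim\|v\|_1^{(s-1)/(s+d)},\qquad
\|Dv\|_2\lesssim\|v\|_2^{1-1/s}. \tag{9}
$$

Suppose one of the bounds in Theorem 5.1 fails. There is then a sequence $f_j=g_j\circ\Phi_j$ along which the ratio of its two sides diverges. The left sides are bounded, so $\delta:=\|f_j-m\|_{\rm obs}\to0$.

By the Arzelà–Ascoli theorem, we may assume that $(g_j,\Phi_j)$ converges locally in $C^1$ to some $(g_\infty,\Phi_\infty)$. Proposition 3.4 gives $\Phi_\infty=\psi\circ\Phi^\star$ and $g_\infty\circ\Phi_\infty=m$. We will prove all the bounds for large $j$, with constants independent of $j$, which is a contradiction. We drop the index $j$.

### D.1 Aligning the representation

Choose a $C^\infty$ matrix field $B(z)$ so close to $J(z)^\top$ that $BJ$ is invertible on $\mathcal Z$. We have $Dg_\infty(\psi)D\Phi_\infty=JD\Phi^\star$, and $D\Phi^\star$ is surjective. Hence $H(z)=B(z)Dg_\infty(\psi(z))$ is invertible, uniformly on $\mathcal Z$.

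For a small fixed $\rho$ and large $j$, the map

$$
y\mapsto y-H(z)^{-1}B(z)\{g(y)-h(z)\}
$$

is a $1/2$-contraction on the closed ball of radius $\rho$ about $\psi(z)$. It moves the center by $o(1)$, uniformly in $z$. It therefore has a unique fixed point $u(z)$ in that ball, and $u\to\psi$ uniformly.

By the implicit function theorem, $u$ extends near each $z\in\mathcal Z$ to a $C^s$ solution of $B\{g(u)-h\}=0$. Implicit differentiation determines its derivatives up to order $s$ on $\mathcal Z$ and bounds them uniformly.

Put $\eta=g\circ u-h$. Then $B\eta=0$, and $\eta\circ\Phi^\star$ is bounded in $C^s$ and tends to zero uniformly. Since $D\Phi^\star$ has a bounded right inverse,

$$
|D\eta(Z)|\lesssim|D(\eta\circ\Phi^\star)(X)|. \tag{10}
$$

By (9), $D\eta\to0$ uniformly. The identity $Dg(u)Du=J+D\eta$ now shows that $Du$ has a uniformly bounded inverse. Define

$$
\xi(X)=Du(Z)^{-1}\{\Phi(X)-u(Z)\},\qquad v=\eta(Z)+J\xi\in\mathcal T.
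$$

Then $\xi\to0$ uniformly. Expanding $g$ at $u(Z)$ gives

$$
f-m=v+R,\qquad |R|\lesssim(|D\eta(Z)|+|\xi|)\,|\xi|=o(1)|\xi|. \tag{11}
$$

Because $Bv=BJ\xi$, we obtain the pointwise comparison

$$
|\eta(Z)|+|\xi|\asymp|v|\asymp|f-m|. \tag{12}
$$

### D.2 Control by the factual error

From (12) and $\pi_0\pi_1\le\pi_a$,

$$
\mathbb E[\omega|\eta|^2]=\mathbb E[\pi_0\pi_1|\eta|^2]\lesssim\|v\|_{\rm obs}^2,
\qquad
\sigma|\xi|\le|J_A\xi|\le|v_A|+|\eta|. \tag{13}
$$

Let $\Delta=\|f-m\|_1$, which tends to zero. Since $\omega$ and $\sigma$ are bounded above, (12), (13) and the Cauchy–Schwarz inequality give

$$
\Delta\lesssim\mathbb E\frac{|v_A|+|\eta|}{\sigma}
\lesssim\mathcal I^{1/2}\|v\|_{\rm obs}\lesssim\delta+\|R\|_2. \tag{14}
$$

Apply (9) to $\eta\circ\Phi^\star$ and to $f-m$, and use (10) and (12). This yields

$$
\|D\eta(Z)\|_\infty+\|\xi\|_\infty\lesssim\Delta^{\frac{s-1}{s+d}},
\qquad
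\|\xi\|_2\le(\|\xi\|_\infty\|\xi\|_1)^{1/2}\lesssim\Delta^{\frac{2s+d}{2s+2d}}.
$$

Thus $\|R\|_2\lesssim\Delta^p$. Since $p>1$, this term can be absorbed into the left side of (14), which proves (4). By (8), the left side of (5) equals

$$
|\mathbb E\beta^\top R|\le\|\beta\|_2\|R\|_2\lesssim\delta^p.
$$

Finally, suppose $\omega\sigma^2$ is bounded below. Then (11) and (13) give $\|\eta\|_2+\|\xi\|_2\lesssim\delta+o(1)\|\xi\|_2$. Hence $\|f-m\|_2\lesssim\delta$. The last inequality in (9) gives $\|D\eta(Z)\|_2\lesssim\delta^{1-1/s}$, and so $\|R\|_1\lesssim\delta^{2-1/s}$. As $\beta$ is bounded in this case, (5) holds with exponent $2-1/s$. ∎

## E PROOF OF EFFICIENCY OF THE ESTIMATOR

We treat one ordering of the folds. The other is identical.

### E.1 The pilot fit

For $k\le d$, the supremum-norm entropy of $\mathcal F_k$ at scale $\epsilon$ is $O(\epsilon^{-d/s})$. This follows by covering encoders and heads separately (van der Vaart & Wellner, 1996, Theorem 2.7.1). The nets therefore have log-cardinality $O(n\delta_n^2)$.

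Let $U_f$ be either $|W-f_A|^2-|W-m_A|^2$ or $|f_A-m_A|^2$. In both cases $U_f$ is bounded, $\mathbb EU_f=\|f-m\|_{\rm obs}^2$, and $\mathbb EU_f^2\lesssim\mathbb EU_f$. Let $\bar U_f$ be its average over either fold. Bernstein's inequality and a union bound give, uniformly over the nets,

$$
\tfrac12\mathbb EU_f-O_P(\delta_n^2)\le\bar U_f\le2\mathbb EU_f+O_P(\delta_n^2). \tag{15}
$$

For $k<r$, compactness and Proposition 3.4 give $\inf_{\mathcal F_k}\|f-m\|_{\rm obs}>0$. The minimal empirical excess loss is therefore bounded away from zero for $k<r$, with probability tending to one. It is $O_P(\delta_n^2)$ for $k=r$, and at least $-O_P(\delta_n^2)$ for $k>r$. It follows that

$$
\mathbb P(\hat k=r)\to1,\qquad \|\hat f-m\|_{\rm obs}=O_P(\delta_n).
$$

Put $\rho_n=\delta_n\log n$. Apply (15) on the evaluation fold with the second choice of $U_f$, and approximate each $f$ by a net point. With probability tending to one,

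$$
m\in\mathcal U\subset\mathcal G:=\{f\in\mathcal F_r:\|f-m\|_{\rm obs}\le2\rho_n\}. \tag{16}
$$

For each fixed smooth direction, the function $m^t$ of (7) with $t=n^{-1/2}$ also lies in $\mathcal U$ with probability tending to one.

### E.2 The imbalance

Consider the oracle weights $\alpha_i=\alpha_{A_i}(X_i)$. For $f\in\mathcal G$, Theorem 5.1 gives

$$
|\mathbb E\operatorname{Imb}(\alpha,f-m)|\lesssim\rho_n^p.
$$

This is $O(n^{-1/2-c})$ for some $c>0$ whenever $ps/(2s+d)>1/2$. In case (i), that inequality is $2s(s-d-1)>d^2$, which holds for $s\ge3d/2+1$. In case (ii), with $p=2-1/s$, it is $s>d/2+1$.

By (4) and (9), members of $\mathcal G$ satisfy $\|f-m\|_\infty\lesssim t_n:=\rho_n^{s/(s+d)}$. The summands of $\operatorname{Imb}(\alpha,f-m)$ thus have the square-integrable envelope $Ct_n(1+|\alpha_A|)$. Their $L^2$ bracketing entropy is $O(\epsilon^{-d/s})$.

The expected supremum of an empirical process is at most a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). The centered imbalance is therefore $O_P(n^{-1/2}t_n^{1-d/(2s)})$ uniformly on $\mathcal G$. Since $\hat f\in\mathcal U$, (16) gives

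$$
\sup_{f\in\mathcal U}|\operatorname{Imb}(\alpha,f-\hat f)|=O_P(n^{-1/2-c})
$$

for some $c>0$. Comparing $\hat\gamma$ with $\alpha$ in (6) now yields

$$
\mathbb P_n\hat\gamma^\top\hat\Sigma\hat\gamma\le\mathbb P_n\alpha^\top\hat\Sigma\alpha+o_P(1)=O_P(1),
\qquad
\sup_{f\in\mathcal U}|\operatorname{Imb}(\hat\gamma,f-\hat f)|=o_P(n^{-1/2}). \tag{17}
$$

### E.3 Convergence of the weights

Let $e=\hat\gamma-\alpha$, so that $\mathbb P_n|e|^2=O_P(1)$. Fix a smooth direction $v$ and put $t=n^{-1/2}$. With probability tending to one, both $m$ and $m^t$ lie in $\mathcal U$. Hence

$$
\mathbb P_ne^\top(m^t-m)_A=\operatorname{Imb}(\hat\gamma,m^t-m)-\operatorname{Imb}(\alpha,m^t-m)=o_P(t).
$$

Dividing by $t$ and using (7) gives $\mathbb P_ne^\top v_A=o_P(1)$.

By Appendix B.2, smooth directions approximate $v^\star$ in $\|\cdot\|_\Omega$, which is equivalent to $\|\cdot\|_{\rm obs}$. The Cauchy–Schwarz inequality therefore gives $\mathbb P_ne^\top v_A^\star=o_P(1)$.

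Next, $\hat\Sigma$ is bounded, consistent, and independent of the evaluation fold, and $\alpha_A\in L^2$. Dominated convergence and Markov's inequality give $\mathbb P_n|\hat\Sigma\alpha-v_A^\star|^2=o_P(1)$. Expanding the first inequality in (17), we conclude that

$$
L^{-1}\mathbb P_n|e|^2\le\mathbb P_ne^\top\hat\Sigma e\le-2\,\mathbb P_ne^\top\hat\Sigma\alpha+o_P(1)=o_P(1). \tag{18}
$$

### E.4 Asymptotic linearity and regularity

By construction,

$$
\mathbb P_nT_i-w^\top\tau=\mathbb P_n\varphi+\mathbb P_ne^\top\varepsilon+\operatorname{Imb}(\hat\gamma,m-\hat f).
$$

The last term is $o_P(n^{-1/2})$ by (16) and (17). For the middle term, condition on the pilot fold and on the evaluation covariates and treatments. The weights are then fixed, and the $\varepsilon_i$ are independent, centered and bounded. By (18), this term is also $o_P(n^{-1/2})$.

Averaging the two folds proves the expansion, and the central limit theorem gives the normal limit.

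Equations (4) and (9) give $\|\hat f-m\|_\infty=o_P(1)$. Together with (18), this implies

$$
\mathbb P_n\{T_i-w^\top\tau-\varphi(O_i)\}^2=o_P(1).
$$

Hence $\hat V\to\mathbb E\varphi^2=V(w)$ in probability.

Finally, take any smooth submodel, with score $S$ and regression derivative $v\in\mathcal T$. For bounded $c(X,A)$, differentiating $\mathbb E_t[c^\top(W-m_A^t)]=0$ gives $\mathbb E[c^\top\varepsilon S]=\mathbb E[c^\top v_A]$. By continuity, this extends to $c=\alpha_A$. Equation (8) then gives

$$
\mathbb E[\varphi S]=\mathbb E[\chi S]+\mathbb E[\bar w^\top v],
$$

which is the derivative of $w^\top\tau$ along the submodel. Le Cam's third lemma shows that $\hat T$ is regular. ∎
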